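# Conditional Variance Estimation under Long Memory Volatility: Exact Efficiency Bounds with Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the conditional variance can be estimated in a linear regression with i.i.d. Gaussian predictors, when the errors have a Gaussian long memory log-volatility with known dynamics. The volatility shocks have correlation $\rho$ with the predictor, and the memory exponent is $\alpha<4/5$. For $|\rho|<1$ the local minimax variance is of order $n^{-\alpha}$, and its constant is a ratio of Gamma functions at a complex argument determined by $\rho$. For $|\rho|=1$ the order changes to $(n\log^2n)^{-\alpha}$, again with an explicit constant. A multiplicative correction of the usual kernel estimator attains both bounds. We also show that the second rate is optimal, and find its constant, for the scale of a Gaussian long memory EGARCH sequence with full leverage, known coefficients and log-volatility variance below one.

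## 1 Introduction

We work with the heteroscedastic linear model

$$Y_i=\beta_0+\beta_1X_i+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

With least squares residuals $\hat R_i=Y_i-\hat\beta_0-\hat\beta_1X_i$, the standard estimator of the conditional variance is

$$\hat\sigma^2(x)=\frac{\sum_{i=1}^nK_i\hat R_i^2}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{x-X_i}{h}\Big). \tag{1.2}$$

Residual-based estimators were analysed for weakly dependent data in Fan and Yao (1998), and for long memory data in Guo and Koul (2008) and Kulik and Wichelhaus (2011, 2012). The last of these papers, cited below as KW, is motivated by index returns that are uncorrelated but have long memory in their squares. It therefore admits EGARCH predictors $X_i=Z_i\varphi(U_i)$, where $U_i$ is a long memory moving average of Gaussian shocks $\zeta_j$, $j<i$. Its Lemma 5.1 gives the limit of their kernel density estimator. KW leave the dependence between $Z_i$ and $\zeta_i$, known as *leverage*, unrestricted, and it appears in none of their limits.

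We ask whether leverage affects the *best attainable* accuracy, and by how much. We study two settings. In the first, the volatility mechanism of KW acts on the errors, so that past shocks to the predictor drive the volatility of the response. This is a long memory form of the spillover between markets in Koutmos and Booth (1995). It departs from KW, where the two sequences are independent. The second setting is the predictor model of KW itself, with exponential $\varphi$ and unknown scale.

Section 3.1 treats the first setting, for i.i.d. Gaussian predictors and known volatility dynamics. Let $\alpha$ be the memory exponent, $d=(1-\alpha)/2$ and $\rho=\mathrm{Corr}(Z_i,\zeta_i)$. When the mean of the predictor is known and $|\rho|<1$, the efficiency bound for $\sigma^2(x)$ is proportional to

$$n^{-\alpha}\left|\frac{\Gamma(d+\mathrm i\kappa)}{\Gamma(1-d+\mathrm i\kappa)}\right|^2,\qquad\text{where}\quad \sinh\pi\kappa=\frac{|\rho|\sin\pi d}{\sqrt{1-\rho^2}}.$$

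An unknown mean adds one rational factor. At $|\rho|=1$ the bound has order $(n\log^2n)^{-\alpha}$. For $\alpha<4/5$ these bounds are attained. In particular, (1.2) does not have the optimal rate when $|\rho|=1$.

Section 3.2 treats EGARCH predictors, whose shocks are not observed. Under full leverage and a stability condition, the same logarithmic gain is available, with the same constant. For partial leverage we obtain the optimal rate, but only upper and lower bounds on the constant.

The closest earlier result is the variance of the best linear unbiased estimator of a long memory mean, due to Adenstedt (1974). See also Samarov and Taqqu (1988) and the recent account in Ginovyan (2026). Our formula reduces to it at $\rho=0$. The EGARCH model and its long memory version come from Nelson (1991) and Bollerslev and Mikkelsen (1996). Limit theorems allowing leverage are given in Surgailis and Viano (2002) and Kulik and Soulier (2012), and Whittle estimation of the dynamics in Zaffaroni (2009). To our knowledge, both the leverage-dependent bound and the rate $(n\log^2 n)^{-\alpha}$ are new.

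Two of our tools are borrowed. The reduction of a self-similar estimation problem to a Wiener–Hopf factorization follows Nuzman and Poor (2000). Prediction by a mixture over a finite net is used as in Yang and Barron (1999).

## 2 Preliminaries

### 2.1 Predictors, errors and leverage

Fix $\alpha\in(0,1)$ and put $d=(1-\alpha)/2$. Let $(Z_i,\zeta_i)$, $i\in\mathbb Z$, be i.i.d. bivariate normal, with standard marginals and correlation $\rho\in[-1,1]$. We write

$$\zeta_i=\rho Z_i+\bar\rho\,\xi_i,\qquad \bar\rho=\sqrt{1-\rho^2},$$

with $\xi_i$ i.i.d. standard normal and independent of $(Z_i)$. Let

$$U_i=\sum_{k\ge1}c_k\zeta_{i-k},\qquad c_k=C_0k^{d-1}\big(1+O(1/k)\big),\qquad \tau^2=\sum_{k\ge1}c_k^2, \tag{2.1}$$

where $C_0>0$, and set $c_k=0$ for $k\le0$. FARIMA coefficients have this form. The two settings are as follows.

**(R)** In (1.1), $X_i=\mu+Z_i$ and $\varepsilon_i=\eta_i\exp(U_i-\tau^2)$. The $\eta_i$ are i.i.d. and independent of all other variables. They have mean 0, variance 1, a finite fourth moment and a bounded density. The Hellinger distance between the laws of $\eta_1$ and $e^r\eta_1$ is $O(|r|)$.

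**(G)** We observe $X_i=Z_i\exp(\omega+U_i)$, $1\le i\le n$, where $\omega$ is unknown and $\rho^2\tau^2<1$.

Under (R), $\varepsilon_i$ is independent of $X_i$ and has variance 1, so $\sigma^2(x)=\mathrm{Var}(Y_i\mid X_i=x)$. Normal $\eta_i$ satisfy the conditions. Model (G) is assumption (P2) of KW with Gaussian shocks and exponential $\varphi$, without their normalization of the scale.

We put $\nu=1$ if $\mu$ is unknown, and $\nu=0$ if it is known. Under (G), $\nu=0$. Except in Corollary 3.3, $\rho$ and $(c_k)$ are known.

Throughout, $\|\cdot\|$ is the $\ell^2$ or $L^2$ norm, $M$ is a generic constant, and $\mathcal N$ is a standard normal variable. Sample means are denoted by $\bar U$, $\bar X$, $\bar Z$.

### 2.2 Constants and weights

For $|\rho|<1$, define $\kappa(\rho)\ge0$ by $\sinh\pi\kappa(\rho)=|\rho|\sin(\pi d)/\bar\rho$. Let

$$V_\nu(\kappa)=\Gamma(\alpha)\Gamma(1+\alpha)\left|\frac{\Gamma(d+\mathrm i\kappa)}{\Gamma(1-d+\mathrm i\kappa)}\right|^2\left(\frac{1+\kappa^2/d^2}{1+\kappa^2/(1-d)^2}\right)^{\nu} \tag{2.2}$$

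and

$$v_n=v_n(\rho)=\begin{cases}C_0^2\,V_\nu(\kappa(\rho))\,n^{-\alpha},&|\rho|<1,\\[6pt] C_0^2\,\Gamma(\alpha)\Gamma(1+\alpha)\Big(\dfrac{1-d}{d}\Big)^{2\nu}\Big(\dfrac{\pi^2}{d^2\,n\log^2n}\Big)^{\alpha},&|\rho|=1.\end{cases} \tag{2.3}$$

By Stirling's formula, the second line is asymptotic to $C_0^2V_\nu(\kappa_n)n^{-\alpha}$ whenever $\kappa_n\sim d\pi^{-1}\log n$. For comparison, (2.5)–(2.6) of KW give

$$\mathrm{Var}\,\bar U\sim C_0^2V_*n^{-\alpha},\qquad V_*=\frac{2B(d,\alpha)}{(1-\alpha)(2-\alpha)}.$$

Put $\lambda=\nu\kappa^2/\{(1-d)(\kappa^2+d^2)\}$. We define a function $W_\kappa$ on $(0,1)$ through its Mellin transform:

$$\int_0^1W_\kappa(t)t^{p+d-1}dt=\frac{\Gamma(1-d)\Gamma(1+\alpha)}{|\Gamma(1-d+\mathrm i\kappa)|^2}\cdot\frac{\Gamma(p+\mathrm i\kappa)\Gamma(p-\mathrm i\kappa)}{\Gamma(p)\Gamma(p+1-d)}\cdot\frac{1-\lambda(p-d)/p}{1-\lambda\alpha/(1-d)}. \tag{2.4}$$

Lemma 5.1 below shows that $W_\kappa$ exists, is real and has integral 1. At $\kappa=0$ it is the Beta$(1-d,1-d)$ density. Our weights are

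$$w_i=\int_{(i-1)/n}^{i/n}W_\kappa(t)\,dt,\qquad \kappa=\begin{cases}\kappa(\rho),&|\rho|<1,\\ \pi^{-1}\big(d\log n-\sqrt{\log n}\big)_+,&|\rho|=1.\end{cases} \tag{2.5}$$

With any $w\in\mathbb R^n$ we associate

$$g_j=\sum_{i=1}^nw_ic_{i-j},\qquad\text{so that}\qquad \sum_{i=1}^n w_iU_i=\sum_{j\le n}g_j\zeta_j .$$

### 2.3 Assumptions on the kernel, the bandwidth and the loss

**(D1)** $K$ is a bounded symmetric probability density with compact support. The function $\sigma$ is positive, twice continuously differentiable near $x$, and $|\log\sigma(y)|\le M(1+|y|)$ for all $y$.

**(D2)** $h^4+(nh)^{-1}=o(v_n)$.

Condition (D2) can be met exactly when $\alpha<4/5$, and then $h=n^{-1/5}$ will do. A *loss* is a bounded, continuous, even function $\ell$ that is nondecreasing on $[0,\infty)$.

## 3 Results

### 3.1 Conditional variance

Let $\mathrm P_{t,s}$ be the law of the sample under (R) when $\sigma$ is replaced by $\sigma_t=e^{t\sqrt{v_n}}\sigma$ and $\mu$ by $\mu+\nu s/\sqrt n$.

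**Theorem 3.1.** *Assume* (R) *and $\sigma(x)>0$. For every $\alpha\in(0,1)$, $\rho\in[-1,1]$ and loss $\ell$,*

$$\lim_{T\to\infty}\liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{|t|,|s|\le T}\mathrm E_{t,s}\,\ell\Big(\frac{S_n-\sigma_t^2(x)}{2\sigma^2(x)\sqrt{v_n}}\Big)\ge \mathrm E\,\ell(\mathcal N),$$

*where the infimum is over all estimators.*

To attain the bound, we estimate the realized mean $\bar U$ of the log-volatility and remove its effect from (1.2). Let $\hat\mu=\mu$ if $\nu=0$ and $\hat\mu=\bar X$ if $\nu=1$. Put $\delta_n=n^{-1/2}\log n$ and $L_i=\log(|\hat R_i|+\delta_n)$. With the weights (2.5), define

$$\hat U=\sum_{i=1}^n\Big(\frac1n-w_i\Big)L_i+\rho\sum_{j=1}^ng_j(X_j-\hat\mu),\qquad \tilde\sigma^2(x)=e^{-2\hat U}\hat\sigma^2(x). \tag{3.1}$$

This estimator does not use the law of $\eta_1$.

**Theorem 3.2.** *Assume* (R), (D1) *and* (D2). *For every $\rho\in[-1,1]$,*

$$n^{\alpha/2}\big(\hat\sigma^2(x)-\sigma^2(x)\big)\xrightarrow{d}2\sigma^2(x)C_0\sqrt{V_*}\;\mathcal N, \tag{3.2}$$

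$$v_n^{-1/2}\big(\tilde\sigma^2(x)-\sigma^2(x)\big)\xrightarrow{d}2\sigma^2(x)\,\mathcal N. \tag{3.3}$$

*With centering at $\sigma_t^2(x)$, (3.3) holds under $\mathrm P_{t,s}$ uniformly for bounded $t,s$. Hence the bound of Theorem 3.1 is attained.*

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $\sqrt n$-consistent estimators of $d$, $C_0$ and $\rho$ are available, and round them to the grid $n^{-1/2}\mathbb Z$. Compute (2.5) from the rounded values, using its second line when $1-\hat\rho^2\le1/\log n$. In (3.1), replace $\rho$ by $\hat\rho$ and $c_k$ by $\hat C_0k^{\hat d-1}$. Then (3.3) remains true.*

The preliminary estimators are a hypothesis of the corollary. We do not construct them here.

**Remark 3.4.** The product formula for the Gamma function gives

$$V_\nu(\kappa)=V_0(0)\prod_{k\ge\nu}\frac{1+\kappa^2/(k+1-d)^2}{1+\kappa^2/(k+d)^2}. \tag{3.4}$$

Thus the constant decreases strictly from Adenstedt's value $V_0(0)$ to zero as $|\rho|$ increases to 1. Not knowing $\mu$ costs exactly the first factor of the product. The limit (3.2), on the other hand, does not depend on $\rho$.

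**Remark 3.5.** The logarithm has a simple informal explanation. If $|\rho|=1$ and $\mu$ is known, all shocks inside the sample are observed. What hides the level of the volatility is the contribution of earlier shocks. This is nearly an analytic function of time which, unlike a constant, vanishes at infinity. The two can be separated by extrapolation, and the noise permits extrapolation up to time of order $n\log^2n$.

### 3.2 EGARCH predictors

Under (G) the shocks must be reconstructed. Given estimates $\hat Z_j$, let

$$\hat\omega=\sum_{i=1}^nw_i\log|X_i|-\mathrm E\log|Z_1|-\rho\sum_{j=1}^ng_j\hat Z_j. \tag{3.5}$$

**Theorem 3.6.** *Assume* (G), *with any $\alpha\in(0,1)$.*

(i) *Put $\omega_t=\omega+t\sqrt{v_n}$. For every loss $\ell$,*

$$\lim_{T\to\infty}\liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{|t|\le T}\mathrm E_{\omega_t}\ell\Big(\frac{S_n-\omega_t}{\sqrt{v_n}}\Big)\ge\mathrm E\,\ell(\mathcal N).$$

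(ii) *If $|\rho|=1$, then with the $\hat Z_j$ of Section 5.5 we have $v_n^{-1/2}(\hat\omega-\omega)\xrightarrow{d}\mathcal N$, uniformly for bounded $\omega$.*

(iii) *If $|\rho|<1$, take $\hat Z_j=\sqrt{2/\pi}\,\mathrm{sign}X_j$, and use the weights (2.5) for the correlation $\rho\sqrt{2/\pi}$. Then $\mathrm E(\hat\omega-\omega)^2\sim v_n(\rho\sqrt{2/\pi})$.*

**Remark 3.7.** The marginal density is $f_\omega(x)=e^{-\omega}f_0(e^{-\omega}x)$, where $f_0$ is known and smooth. By the delta method, the bound in (i) and the limit in (ii) transfer to $f_\omega(x)$ wherever $(xf_\omega(x))'\ne0$, with $v_n$ multiplied by the square of this derivative. Under full leverage, the optimal error for the density is therefore of order $(n\log^2n)^{-\alpha/2}$. The large bandwidth error in Lemma 5.1 of KW is of order $n^{-\alpha/2}$.

**Remark 3.8.** Part (i) is sharp for $\rho\in\{-1,0,1\}$. For other $\rho$ we do not know the exact constant under (G). The use of signs to recover leverage information, as in (iii), goes back to Harvey and Shephard (1996). Nelson's term in $|Z_i|$ would make $\zeta_i$ non-Gaussian and is not covered.

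## 4 Numerical values

Table 1 is computed from (3.4). It shows that the gain at moderate leverage comes mostly from knowing the mean of the predictor. The values are asymptotic, and we make no claim about finite samples.

**Table 1:** The variance ratio $V_\nu(\kappa(\rho))/V_*$ of $\tilde\sigma^2(x)$ to $\hat\sigma^2(x)$, for $\alpha=1/2$.

| $\rho^2$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\mu$ known | 0.98 | 0.61 | 0.27 | 0.14 |
| $\mu$ unknown | 0.98 | 0.97 | 0.90 | 0.77 |

## 5 Proofs

### 5.1 An extremal problem

For real $W\in L^2(0,1)$, let $G(s)=\int_0^1W(t)(t-s)_+^{d-1}dt$, where $y_+^{d-1}=0$ for $y\le 0$. Then $G\in L^2(\mathbb R)$. Put

$$Q_\rho(W)=\int_{-\infty}^0G^2+\bar\rho^2\int_0^1G^2+\nu\rho^2\Big(\int_0^1G\Big)^2 .$$

**Lemma 5.1.** *Let $|\rho|<1$ and $\kappa=\kappa(\rho)$. Formula (2.4) defines a real function with $\|W_\kappa\|\le M(1+\kappa)e^{\pi\kappa}$, where $M$ depends only on $d$ and is locally bounded in it. This function minimizes $Q_\rho$ subject to $\int W=1$, and the minimum is $V_\nu(\kappa)$.*

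*Proof.* Let $\mathcal W(p)=\int_0^1W(t)t^{p+d-1}dt$. By Fubini's theorem,

$$F(p):=\int_0^1G(s)s^{p-1}ds=B(p,d)\,\mathcal W(p),\qquad \mathrm{Re}\,p\ge1/2.$$

On the line $\mathrm{Re}\,p=1/2$ we also have

$$\int_0^\infty G(-s)s^{p-1}ds=B(p,1-d-p)\,\mathcal W(p)=\frac{\sin\pi d}{\sin\pi(p+d)}F(p).$$

By Plancherel's theorem, the first two terms of $Q_\rho(W)$ sum to the integral of $(2\pi)^{-1}|F(\tfrac12+\mathrm iy)|^2$ against

$$\bar\rho^2+\frac{\sin^2\pi d}{\cosh^2\pi y-\sin^2\pi d}=\bar\rho^2\,\frac{\cosh^2\pi y+\sinh^2\pi\kappa}{\cosh^2\pi y-\sin^2\pi d}.$$

By the reflection formula, this function equals $|D(\tfrac12+\mathrm iy)|^2$, where

$$D(p)=\bar\rho\,\frac{\Gamma(p+d)\Gamma(p-d)}{\Gamma(p+\mathrm i\kappa)\Gamma(p-\mathrm i\kappa)}.$$

The function $D$ is bounded and analytic on $\mathrm{Re}\,p\ge1/2$. Hence $H=DF$ belongs to the Hardy space of this half-plane, with norm $\|H\|^2=(2\pi)^{-1}\int|H(\tfrac12+\mathrm iy)|^2dy$. Since $\kappa D(1)=|\rho|d$ and $\int_0^1G=F(1)$, we obtain

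$$Q_\rho(W)=\|H\|^2+\nu(\kappa/d)^2H(1)^2. \tag{5.1}$$

The constraint $\mathcal W(1-d)=1$ becomes

$$H(1-d)=H_0:=\frac{\pi\bar\rho}{\sin\pi d}\,\frac{\Gamma(\alpha)}{|\Gamma(1-d+\mathrm i\kappa)|^2}.$$

In the Hardy space, evaluation at a real $z>1/2$ is represented by $1/(p+z-1)$. For the inner product associated with (5.1), evaluation at $1-d$ is therefore represented by

$$\Phi(p)=\frac1{p-d}-\frac\lambda p,$$

because $\lambda=\nu(\kappa/d)^2\Phi(1)$. By the Cauchy–Schwarz inequality, $Q_\rho(W)\ge H_0^2/\Phi(1-d)$, with equality for $H=H_0\Phi/\Phi(1-d)$. Now

$$\Phi(1-d)=\frac1\alpha\left(\frac{1+\kappa^2/(1-d)^2}{1+\kappa^2/d^2}\right)^\nu$$

and

$$\frac{\pi^2\bar\rho^2}{\sin^2\pi d}=\frac{\pi^2}{\sin^2\pi d+\sinh^2\pi\kappa}=|\Gamma(d+\mathrm i\kappa)\Gamma(1-d+\mathrm i\kappa)|^2 .$$

Thus the lower bound equals $V_\nu(\kappa)$.

For the extremal $H$, the quotient $H(p)/\{D(p)B(p,d)\}$ is the right side of (2.4). It is analytic for $\mathrm{Re}\,p>0$, real for real $p$, and $O(|p|^{d-1})$ on $\mathrm{Re}\,p\ge\alpha/2$. By the Paley–Wiener theorem, it is the transform $\mathcal W$ of a real $W_\kappa\in L^2(0,1)$, and

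$$\|W_\kappa\|^2=\frac1{2\pi}\int|\mathcal W(\alpha/2+\mathrm iy)|^2dy.$$

On this line, Stirling's formula bounds the first factor of (2.4) by $Me^{\pi\kappa}$, and the second by

$$M(1+|y|)^{3d-1}\{(1+|y+\kappa|)(1+|y-\kappa|)\}^{-d}\le M(1+\kappa)^{2d}(1+|y|)^{d-1}.$$

The third factor is bounded, since $0\le\lambda\le1/(1-d)$ and its denominator is at least $d^2/(1-d)^2$. The norm bound follows. $\square$

### 5.2 Discretization

For $w\in\mathbb R^n$ define

$$\Xi(w)=\sum_{j\le0}g_j\zeta_j+\bar\rho\sum_{j=1}^ng_j\xi_j+\nu\rho\bar Z\sum_{j=1}^ng_j .$$

This is a centered normal variable with variance

$$q_n(w)=\sum_{j\le0}g_j^2+\bar\rho^2\sum_{j=1}^ng_j^2+\frac{\nu\rho^2}n\Big(\sum_{j=1}^ng_j\Big)^2 .$$

**Proposition 5.2.** *Let $\rho\in[-1,1]$.*

(a) *For each fixed $\gamma>0$,*

$$\min_{\sum w_i=1}\{q_n(w)+\gamma\|w\|^2\}\ge(1-o(1))v_n.$$

(b) *The weights (2.5) satisfy $q_n(w)\sim v_n$, and $\|w\|\log^Bn=o(\sqrt{v_n})$ for every $B$.*

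*Proof of* (a). It suffices to consider $w$ with $\sum w_i=1$ and $q_n(w)+\gamma\|w\|^2\le v_n$. All estimates below are uniform over such $w$.

Let $m=\lceil n^{3/4}\rceil$, $N=n+m$ and $\phi=m^{-1}1_{(0,m]}$. Define

$$W(t)=\sum_iw_i\phi(t-i),\qquad G(s)=C_0\int W(t)(t-s)_+^{d-1}dt,\qquad \tilde G(s)=\sum_jg_j\phi(s-j).$$

Then $W$ is supported in $(0,N]$, $\int W=1$ and $\|W\|\le\|w\|$. Rescaling Lemma 5.1 gives, for any $|\rho'|<1$,

$$\int_{-\infty}^0G^2+(1-\rho'^2)\int_0^NG^2+\frac{\nu\rho'^2}N\Big(\int_0^NG\Big)^2\ge C_0^2V_\nu(\kappa(\rho'))N^{-\alpha}. \tag{5.2}$$

We compare $G$ with $\tilde G$. By (2.1), there is a constant $b$ such that

$$\sum_{k\le y}c_k-\frac{C_0}d\,y_+^d=b\,1_{\{y\ge0\}}+\Psi(y),$$

where $\Psi$ vanishes for $y<0$ and $|\Psi(y)|\le M(1+y)^{d-1}$ otherwise. In particular $\Psi\in L^2$. It follows that

$$\tilde G=G+bW+E,\qquad E(s)=\frac1m\sum_iw_i\{\Psi(m+i-s)-\Psi(i-s)\}, \tag{5.3}$$

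and $\|E\|\le M\sqrt n\,\|w\|/m=o(\sqrt{v_n})$.

Jensen's inequality gives $\tilde G(s)^2\le\sum_jg_j^2\phi(s-j)$. Hence

$$\int_{-\infty}^0\tilde G^2+\bar\rho^2\int_0^N\tilde G^2\le\sum_{j\le0}g_j^2+\bar\rho^2\sum_{j=1}^ng_j^2. \tag{5.4}$$

Also, $\int_0^N\tilde G=\sum_{j=1}^ng_j+O(\sqrt{mv_n})$. Since $n^{-1}=o(v_n)$, (5.3) yields

$$N^{-1/2}\int_0^NG=N^{-1/2}\sum_{j=1}^ng_j+o(\sqrt{v_n}). \tag{5.5}$$

Suppose first that $|\rho|<1$. By (5.3) and (5.4), $\|G\|^2=O(v_n)$. The Fourier transforms satisfy

$$|\hat G(y)|=C_0\Gamma(d)|y|^{-d}|\hat W(y)|,\qquad |\hat W(y)|\le\frac2{m|y|}\Big|\sum_kw_ke^{\mathrm iky}\Big|.$$

We use the first relation for $|y|\le m^{-1/2}$ and the second elsewhere, and get

$$\|W\|^2\le M\big(m^{-d}\|G\|^2+m^{-1}\|w\|^2\big)=o(v_n).$$

Thus $\|G-\tilde G\|=o(\sqrt{v_n})$. By (5.4) and (5.5), the left side of (5.2) with $\rho'=\rho$ is at most $q_n(w)+o(v_n)$, which proves the claim.

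Suppose now that $|\rho|=1$. Take $1-\rho'^2=n^{-2d}/\log n$, so that $\kappa(\rho')\sim d\pi^{-1}\log n$. The right side of (5.2) is then asymptotic to $v_n$. By Young's inequality, $\int_0^NG^2\le Mn^{2d}\|W\|^2$, so the middle term on the left is $o(v_n)$. On $(-\infty,0)$ we have $G=\tilde G-E$. By (5.4) and (5.5), the left side is again at most $q_n(w)+o(v_n)$.

*Proof of* (b). We have $\|w\|\le n^{-1/2}\|W_\kappa\|$. The right side is $O(n^{-1/2})$ if $|\rho|<1$. If $|\rho|=1$, Lemma 5.1 bounds it by $Mn^{-\alpha/2}e^{-\sqrt{\log n}}\log n$. This proves the second assertion.

Let $W_n(t)=n^{-1}W_\kappa(t/n)$ and $G_n(s)=C_0\int W_n(t)(t-s)_+^{d-1}dt$. By (2.1),

$$\big|c_{\lceil t\rceil-\lceil s\rceil}-C_0(t-s)_+^{d-1}\big|\le M\,\frac{(t-s)_+^{d-1}}{1+|t-s|},$$

which is an integrable function of $t-s$. Since $g_j=\int W_n(t)c_{\lceil t\rceil-j}\,dt$, Young's inequality gives

$$\|g_{\lceil\cdot\rceil}-G_n\|\le Mn^{-1/2}\|W_\kappa\|=o(\sqrt{v_n}).$$

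Consequently,

$$q_n(w)^{1/2}\le C_0n^{-\alpha/2}Q_\rho(W_\kappa)^{1/2}+o(\sqrt{v_n}).$$

If $|\rho|<1$, then $Q_\rho(W_\kappa)=V_\nu(\kappa)$. If $|\rho|=1$, write $\kappa=\kappa(\rho')$ with $\rho'\to1$. Then $Q_\rho(W_\kappa)\le Q_{\rho'}(W_\kappa)/\rho'^2\sim V_\nu(\kappa)$. In both cases $q_n(w)\le(1+o(1))v_n$. The reverse inequality follows from (a). $\square$

The lower bounds use the dual form of (a).

**Lemma 5.3.** *There are $u=(u_j)_{j\le n}$, $s_n\in\mathbb R$ and $r\in\mathbb R^n$, depending on $n$, such that $\|u\|^2+s_n^2\le1+o(1)$, $\|r\|\to0$ and*

$$\sum_{j\le0}c_{i-j}u_j+\sum_{j=1}^nc_{i-j}\Big(\bar\rho u_j+\frac{\nu\rho s_n}{\sqrt n}\Big)+r_i=\sqrt{v_n},\qquad i=1,\dots,n. \tag{5.6}$$

*Proof.* By a diagonal argument, Proposition 5.2(a) holds for some positive sequence $\gamma=\gamma_n\to0$. Define the linear map

$$Aw=\Big((g_j)_{j\le0},\ (\bar\rho g_j)_{1\le j\le n},\ \nu\rho n^{-1/2}\sum_{j=1}^ng_j,\ \sqrt{\gamma_n}\,w\Big).$$

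Let $w^*$ minimize $\|Aw\|^2$ subject to $\sum w_i=1$, and let $v^*\ge(1-o(1))v_n$ be the minimum. Then $A^*Aw^*=v^*\mathbf 1$. Hence $y=\sqrt{v_n}\,Aw^*/v^*$ satisfies

$$A^*y=\sqrt{v_n}\,\mathbf 1,\qquad \|y\|^2=v_n/v^*.$$

Take for $u$ the first two blocks of $y$, for $s_n$ the third, and for $r$ the fourth multiplied by $\sqrt{\gamma_n}$. $\square$

### 5.3 Proof of Theorem 3.1

We restrict the supremum to $s=ts_n$ and $|t|\le T/2$. Put

$$\zeta_j'=\zeta_j+tu_j\quad(j\le0),\qquad \xi_j'=\xi_j+tu_j,\quad Z_j'=Z_j+\frac{\nu ts_n}{\sqrt n}\quad(1\le j\le n).$$

Let $U_i'$ be built from these variables as $U_i$ is built from the unprimed ones. By (5.6), $U_i+t\sqrt{v_n}=U_i'+tr_i$. Under $\mathrm P_{t,ts_n}$, therefore,

$$X_i=\mu+Z_i',\qquad Y_i=\beta_0+\beta_1X_i+\sigma(X_i)\,(e^{tr_i}\eta_i)\exp(U_i'-\tau^2).$$

By the Hellinger condition in (R), deleting the factors $e^{tr_i}$ changes the law of the sample by $O(T\|r\|)=o(1)$ in total variation.

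After this deletion, the sample is a fixed function of $(\eta_i)$ and the primed variables. The latter are independent normals of variance 1, and their mean is $t$ times a vector of norm at most $1+o(1)$. By sufficiency, the experiment is a randomization of the single observation $t+\mathcal N$, up to $o(1)$ in total variation.

Moreover, $(\sigma_t^2(x)-\sigma^2(x))/(2\sigma^2(x)\sqrt{v_n})\to t$ uniformly in $|t|\le T/2$, and $\ell$ is uniformly continuous. The lower limit in the theorem is thus at least the minimax risk for estimating $t\in[-T/2,T/2]$ from $t+\mathcal N$. This risk tends to $\mathrm E\ell(\mathcal N)$ as $T\to\infty$; see Ibragimov and Has'minskii (1981, Section II.12). $\square$

### 5.4 Proof of Theorem 3.2 and Corollary 3.3

*The kernel estimator.* Let $R_i=\sigma(X_i)\varepsilon_i$. Each of the sequences $R_i$ and $X_iR_i$ is centered, square integrable and uncorrelated. Hence the least squares estimators are $\sqrt n$-consistent, and

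$$\max_i|\hat R_i-R_i|=O_P\big(\sqrt{\log n/n}\big). \tag{5.7}$$

By the triangle inequality, replacing $\hat R_i$ with $R_i$ changes $\hat\sigma(x)$ by at most this amount.

The variable $K_i\sigma^2(X_i)\eta_i^2$ has variance $O(h)$ and is independent of the past, which determines $U_i$. A martingale variance bound gives

$$\sum_iK_iR_i^2=\mathrm E[K_1\sigma^2(X_1)]\sum_ie^{2U_i-2\tau^2}+O_P(\sqrt{nh}).$$

Furthermore, $\sum_iK_i=n\mathrm EK_1+O_P(\sqrt{nh})$, $\mathrm EK_1\asymp h$, and $\mathrm E[K_1\sigma^2(X_1)]/\mathrm EK_1=\sigma^2(x)+O(h^2)$.

The centered sequence $e^{2U_i-2\tau^2}-1-2U_i$ has lag $k$ covariance $e^{4z}-1-4z$, where $z=\mathrm E[U_0U_k]=O(k^{-\alpha})$. Its sample mean therefore has variance $O(n^{-2\alpha}+n^{-1}\log n)=o(v_n)$. Using (D2) and $\bar U^2=o_P(\sqrt{v_n})$, we get

$$\log\hat\sigma^2(x)=\log\sigma^2(x)+2\bar U+o_P(\sqrt{v_n}). \tag{5.8}$$

Since $\bar U$ is normal, (3.2) follows.

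*The correction.* By (5.7), with probability tending to one,

$$0\le L_i-\log|R_i|\le\log(1+2\delta_n/|R_i|)\qquad\text{for all }i.$$

The density of $R_i$ is bounded, because that of $\eta_i$ is bounded and $\mathrm E[e^{-U_i}/\sigma(X_i)]<\infty$. The right side therefore has mean $O(n^{-1/2}\log^2n)$. Since $\|n^{-1}\mathbf 1-w\|\le\|w\|$, replacing $L_i$ by $\log|R_i|$ changes $\hat U$ by $O_P(\|w\|\log^2n)$.

Next, the variables $\log|R_i|-U_i$ are i.i.d. with finite variance, and the coefficients $1/n-w_i$ sum to zero. These variables contribute $O_P(\|w\|)$ to $\hat U$. By Proposition 5.2(b),

$$\bar U-\hat U=\sum_{j\le n}g_j\zeta_j-\rho\sum_{j=1}^ng_j(Z_j-\nu\bar Z)+o_P(\sqrt{v_n})=\Xi(w)+o_P(\sqrt{v_n}). \tag{5.9}$$

Together with (5.8) and $q_n(w)\sim v_n$, this proves (3.3). By (D1), all the moment bounds used are uniform under $\mathrm P_{t,s}$ for bounded $t,s$. The law of $\Xi(w)$ does not depend on $t,s$. This proves the uniform statement. $\square$

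*Proof of Corollary 3.3.* We use Le Cam's discretization device. With probability arbitrarily close to one, the rounded estimators lie in a deterministic set of bounded size, within $O(n^{-1/2})$ of the truth. It suffices to prove (5.9), with the same leading term $\Xi(w)$, for a deterministic sequence $(d',C_0',\rho')$ of such values.

Let $w'$ be the corresponding weights and $c_k'=C_0'k^{d'-1}$. Each of $c-c'$ and $\rho c-\rho'c'$ is the sum of a sequence with $\ell^1$ norm $O(1)$ and a sequence with $\ell^2$ norm $O(n^{-1/2})$. By Young's inequality, the induced changes in $g$ and $\rho g$ have norm $O(\|w'\|)$.

The constants in the proof of Proposition 5.2(b) are locally uniform in $(d,C_0)$. For large $n$, the rule selects the correct line of (2.5). Hence

$$q_n(w')\le(1+o(1))v_n,\qquad \|w'\|\log^2n=o(\sqrt{v_n}),$$

and (5.9) holds with $\Xi(w')$. Finally, Proposition 5.2(a) gives

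$$\mathrm E\{\Xi(w)-\Xi(w')\}^2=2q_n(w)+2q_n(w')-4q_n\Big(\frac{w+w'}2\Big)=o(v_n).\qquad\square$$

### 5.5 Proof of Theorem 3.6

For $a\in\mathbb R^n$ define recursively

$$\theta_i^a=a_i+\rho\sum_{j=1}^{i-1}c_{i-j}X_je^{-\theta_j^a}. \tag{5.10}$$

Let $P_a$, with density $p_a$, be the law under which $X_i$ is conditionally $N(0,e^{2\theta_i^a})$ given $X_1,\dots,X_{i-1}$. Put

$$a_i^0=\omega+\sum_{j\le0}c_{i-j}\zeta_j+\bar\rho\sum_{j=1}^{i-1}c_{i-j}\xi_j .$$

The vector $a^0$ is independent of $Z_1,\dots,Z_n$, and $\theta_i^{a^0}=\omega+U_i$. Given $a^0$, the sample therefore has law $P_{a^0}$.

*Proof of* (i). Define $\zeta_j'$ and $\xi_j'$ as in Section 5.3. Let $a'$ be given by the formula for $a^0$, with $\omega$ and these primed variables. By (5.6), under $\omega_t$ the sample has conditional law $P_{a'+tr}$. By Lemma A.1 in the Appendix, this is within $o(1)$ of $P_{a'}$ in total variation, uniformly in $a'$ and $|t|\le T$. The problem again reduces to one observation $t+\mathcal N$, and we conclude as in Section 5.3.

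*Proof of* (iii). For any choice of $\hat Z_j$,

$$\hat\omega-\omega=\sum_{j\le0}g_j\zeta_j+\sum_{j=1}^ng_j(\zeta_j-\rho\hat Z_j)+\sum_{i=1}^nw_i\big(\log|Z_i|-\mathrm E\log|Z_1|\big). \tag{5.11}$$

The last sum has variance $O(\|w\|^2)=o(v_n)$. In case (iii), the variables $\zeta_j-\rho\hat Z_j$ are i.i.d. and centered, with variance $1-2\rho^2/\pi$. Proposition 5.2(b), applied with correlation $\rho\sqrt{2/\pi}$, gives the result.

*Proof of* (ii). Now $\bar\rho=0$. The first sum in (5.11) is normal with variance $q_n(w)\sim v_n$. It remains to construct $\hat Z_j$ such that

$$\sum_{j=1}^ng_j(Z_j-\hat Z_j)=o_P(\sqrt{v_n}). \tag{5.12}$$

*Step 1: a small net for $a^0$.* Let $k_n=\lceil\log n\rceil$. Let $\mathcal E\subset\mathbb R^n$ consist of the vectors that agree with a polynomial of degree at most $k_n$ on each block $[2^l,2^{l+1})$. This space contains the constants and has dimension $O(\log^2n)$.

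Fix $j\ge0$. On blocks with $2^l\le k_n$, the vector $(c_{i+j})_i$ can be interpolated exactly. On the other blocks, expand $(i+j)^{d-1}$ about $i=3\cdot2^{l-1}$. The expansion variable is at most $1/3$ in absolute value, and the binomial coefficients are at most 1. By (2.1), the error in approximating $c_{i+j}$ is at most

$$M\{3^{-k_n}(1+j)^{d-1}+(i+j)^{d-2}\}.$$

Summing the squares over $i$ and $j$, we obtain

$$\mathrm E\,\mathrm{dist}^2(a^0,\mathcal E)\le M\Big(n9^{-k_n}+\sum_{i>k_n}i^{2d-3}\Big)\to0.$$

Let $\mathcal A$ be a minimal $1/n$-net of the ball of radius $n$ in $\mathcal E$. Then $\log|\mathcal A|=O(\log^3n)$. Since $\|a^0\|=O_P(\sqrt n)$, we have $\mathrm{dist}(a^0,\mathcal A)\to0$ in probability.

*Step 2: prediction of the volatility.* Let $\bar p=|\mathcal A|^{-1}\sum_{a\in\mathcal A}p_a$. We apply Lemma A.1 conditionally on $a^0$, with the nearest point of $\mathcal A$. With probability tending to one, at the observed sample,

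$$\bar p\ge p_{a^0}/(2|\mathcal A|).$$

Let $\bar p_i$ and $p_i$ be the conditional densities of $X_i$ given $X_1,\dots,X_{i-1}$, under $\bar p$ and $p_{a^0}$ respectively. Put $A_i=\int\sqrt{\bar p_ip_i}$. The variable $\sqrt{\bar p/p_{a^0}}\big/\prod_iA_i$ has mean 1, so Markov's inequality gives

$$\sum_i(1-A_i)\le-\sum_i\log A_i=O_P(\log^3n).$$

Define $\hat\theta_i$ by requiring that $\bar p_i$ give mass $\mathrm P(|Z_1|\le1)$ to $[-e^{\hat\theta_i},e^{\hat\theta_i}]$. This is a function of $X_1,\dots,X_{i-1}$. Put $e_i=\hat\theta_i-\omega-U_i$. The density $p_i$ gives the same interval mass $\mathrm P(|Z_1|\le e^{e_i})$. The two masses differ by at most $\sqrt{2(1-A_i)}$. Hence

$$\sum_i\min(e_i^2,1)\le M\sum_i(1-A_i)=O_P(\log^3n). \tag{5.13}$$

*Step 3: the shocks.* Let $\hat Z_i$ be $X_ie^{-\hat\theta_i}=Z_ie^{-e_i}$, clipped to $[-\log n,\log n]$. Let $\mathcal F_i=\sigma(a^0,Z_1,\dots,Z_i)$. Given $\mathcal F_{i-1}$, the variable $Z_i-\hat Z_i$ is an odd function of $Z_i$, so it is a martingale difference. Treating the cases $|e_i|\le1$ and $|e_i|>1$ separately, we find

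$$\mathrm E[(Z_i-\hat Z_i)^2\mid\mathcal F_{i-1}]\le M\{\min(e_i^2,1)\log^2n+n^{-1}\}.$$

Since $|g_j|\le\tau\|w\|$, (5.13) shows that the martingale in (5.12) has predictable variation $O_P(\|w\|^2\log^5n)$. This is $o_P(v_n)$ by Proposition 5.2(b), and Lenglart's inequality gives (5.12). All the bounds are uniform for bounded $\omega$. $\square$

## Appendix

### Stability of the volatility recursion

**Lemma A.1.** *Let $\rho^2\tau^2<1$. As $\|r\|\to0$, $\log(p_{a+r}/p_a)\to0$ in $P_a$-probability, uniformly in $a$ and $n$. Consequently, the total variation distance between $P_{a+r}$ and $P_a$ tends to zero with the same uniformity.*

*Proof.* Under $P_a$, the variables $Z_i=X_ie^{-\theta_i^a}$ are i.i.d. standard normal. By (5.10), the differences $e_i=\theta_i^{a+r}-\theta_i^a$ satisfy

$$e_i=r_i+\rho\sum_{j=1}^{i-1}c_{i-j}Z_j(e^{-e_j}-1).$$

Choose $\delta>0$ and $\vartheta<1$ such that $\rho^2\tau^2(e^{-y}-1)^2\le\vartheta y^2$ for $|y|\le\delta$. Let $\tilde e_i$ solve the same recursion with $e^{-y}-1$ replaced by $(e^{-y}-1)1_{\{|y|\le\delta\}}$. Since $\tilde e_j$ is predictable, the summands are orthogonal, and

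$$\sum_i\mathrm E\tilde e_i^2\le\|r\|^2+\vartheta\sum_i\mathrm E\tilde e_i^2 .$$

Thus $\sum_i\mathrm E\tilde e_i^2\le\|r\|^2/(1-\vartheta)$. With probability $1-O(\|r\|^2)$ we have $\max_i|\tilde e_i|\le\delta$, and then $e_i=\tilde e_i$ for all $i$. On this event,

$$\log\frac{p_{a+r}}{p_a}=\sum_i\Big\{-\tilde e_i-\tfrac12Z_i^2(e^{-2\tilde e_i}-1)\Big\}=\sum_i\tilde e_i(Z_i^2-1)+O\Big(\sum_i\tilde e_i^2Z_i^2\Big).$$

The first sum on the right is centered with variance $O(\|r\|^2)$, and the second has mean $O(\|r\|^2)$. This proves the first claim. The second follows because the total variation distance equals $\mathrm E_a(1-p_{a+r}/p_a)_+$. $\square$
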